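\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ux}{\mathrm{U}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Parallel certification of products of unitary quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie showed that $O(d^2/\eps)$ parallel uses decide whether two unknown $d$-dimensional unitaries are equal or $\eps$-far, noted that the method also tests whether they are mutually inverse, and asked for lower bounds. We consider all testers that apply the unknown unitaries in parallel and in the forward direction only, with $\eps\le1/2$. Inverse testing then takes $\Theta(d+\min\{\eps^{-2},d/\eps\})$ uses. Testing equality of two circuits, each made of $k\ge2$ unknown gates, takes $\Theta(\sqrt k\,d/\eps)$ uses of each gate when $\eps\le1/d$, and $\Theta(d^{2-2/k})$ when $\eps$ is fixed and $k\le2\log_2d$. The lower bounds allow any ancilla and two-sided error. The matching testers need no ancilla and have perfect completeness.
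\end{abstract}
\maketitle

\section{Introduction}

The gates of a quantum device are meant to be composed, and what has to be certified is often a relation among them. One gate should undo another, or two sequences of gates should have the same effect. Such a relation can be checked by running the sequences. It can also be checked by tomography of the separate gates, which never composes them but learns about $d^2$ parameters of each. We ask how far one can improve on tomography when the gates are probed side by side.

A \emph{parallel tester with $n$ uses} prepares a joint state of $n$ qudits for each unknown gate and an ancilla. It applies every gate once to each of its $n$ qudits, and then measures. It has no access to inverse or controlled gates. It is \emph{ancilla-free} if the state lives on the queried qudits alone. We study two tasks. In \emph{inverse testing} the gates are $U,V\in\Ux(d)$, and we put $\delta=\dist(UV,\1)$, with the distance defined in~\eqref{dist} below. In \emph{circuit equality} the gates are $U_1,\dots,U_k,V_1,\dots,V_k\in\Ux(d)$, and we put $\delta=\dist(U_1\cdots U_k,V_1\cdots V_k)$. In both tasks we require:

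(1) (Completeness) Instances with $\delta=0$ are accepted with probability at least $2/3$.

(2) (Soundness) Instances with $\delta\ge\eps$ are accepted with probability at most $1/3$.

Completeness is \emph{perfect} if the first probability is $1$. Throughout, $d\ge2$, $k\ge2$ and $0<\eps\le1/2$.

If gates may be composed, both tasks are solved with $O(\eps^{-2})$ uses in every dimension, by means of Choi states and the swap test~\cite{MdW,BCWW}. Our starting point is the work of Xie~\cite{Xie}, who compared two single gates with $O(d^2/\eps)$ parallel uses by working in the irreducible representation (irrep) of a staircase partition. That paper remarks that the method extends to inverse testing. It asks whether the staircase is the best choice and what lower bounds hold. Parallel testers are optimal for comparing two single Haar-random gates~\cite{HSM}, and they achieve the optimal $O(d^2/\eps)$ for tomography~\cite{HLY}, although they are not optimal for every discrimination task~\cite{BMQ}. Tight bounds for certification in diamond distance~\cite{JO,CWZ} and lower bounds without inverse queries~\cite{TW} are known for a single gate. The result closest in form to ours is due to Girish, Sinha, Tal and Wu~\cite{GSTW}: the $2k$-fold Forrelation problem on $N$ bits needs $\widetilde\Omega(N^{1-1/k})$ parallel queries. Their oracles are diagonal, so that bound stays below the dimension of the oracle.

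We show that parallel inverse testing takes $\Theta(d+\min\{\eps^{-2},d/\eps\})$ uses. The staircase of~\cite{Xie}, analysed more sharply, is optimal for $\eps\le1/d$. A single column of height $\lfloor d/2\rfloor$ is optimal for $\eps\ge1/d$. For parallel circuit equality we find $\Theta(\sqrt k\,d/\eps)$ uses when $\eps\le1/d$, and $\Theta(d^{2-2/k})$ uses when $\eps$ is fixed and $k\le2\log_2d$. So the factor $d^2$ of~\cite{Xie} can be lowered to $d$, and no further, for inverse testing. For circuits of about $\log d$ gates it cannot be lowered at all. Outside these two ranges we give upper and lower bounds for circuit equality that need not match.

\section{Testing products of unitaries}

For $d\times d$ matrices write $(E,F)=\tr(E^\dagger F)/d$ and $\|E\|^2=(E,E)$. The Schatten norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized. As in~\cite{MdW,Xie},
\begin{equation}\label{dist}
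\dist(U,V)=\sqrt{1-|(U,V)|^2}\,.
\end{equation}
If $W$ has eigenvalues $\ee^{\ii\theta_j}$ and $t_{ij}=\sin^2\frac12(\theta_i-\theta_j)$, then
\begin{equation}\label{pairs}
\sum_{i<j}t_{ij}=\tfrac14d^2\dist(W,\1)^2 .
\end{equation}
A Haar-random $W$ has $\E|\tr W|^2=1$, and therefore
\begin{equation}\label{far}
\Pr[\dist(W,\1)<\tfrac12]\le\frac4{3d^2}.
\end{equation}

The irreps $\Hc_\ld$ of $\Ux(d)$ are labelled by nonincreasing vectors $\ld\in\mathbb Z^d$. We write $U_\ld$ for the matrix of $U$, $\chi_\ld$ for the character, and
\begin{equation}\label{weyl}
d_\ld=\prod_{i<j}\Big(1+\frac{\ld_i-\ld_j}{j-i}\Big)
\end{equation}
for the dimension. Schur--Weyl duality gives $(\Cb^d)^{\otimes n}=\bigoplus_{\ld\vdash n}\Hc_\ld\otimes\Kc_\ld$, where all partitions have at most $d$ rows. Let $\phi^+_\ld$ be the maximally entangled state of $\Hc_\ld$ and a reference copy of it. We identify bipartite vectors with matrices, so that $U^{\otimes n}$ sends $\phi_\ld^+$ to $U_\ld/\sqrt{d_\ld}$.

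Our testers use a reference of at most $n$ qudits per gate. Following~\cite{CDS,Xie}, we hide it in multiplicity spaces. The group $S_{d+1}$ has at most $2^d$ irreps, so one of them satisfies
\[
(\dim\Kc_\ld)^2\ge(d+1)!/2^d\ge\sqrt{d!}\ge d^{d/4}.
\]
This is not the sign representation, so it occurs in $(\Cb^d)^{\otimes(d+1)}$. Hence $8(d+1)$ queried qudits can store $d$ qudits on which the gate has no effect. A tester with $n$ uses and such a reference thus becomes ancilla-free with $O(n+d)$ uses.

We begin with inverse testing. The tester rests on the fact that complementary partitions carry conjugate representations, which was used to conjugate an unknown gate in~\cite{MSM}.

\begin{thm}\label{invup}
Inverse testing has an ancilla-free parallel tester with perfect completeness and $O(d+\min\{\eps^{-2},d/\eps\})$ uses.
\end{thm}
\begin{proof}
Given a partition $\ld$, let $\mu_i=\ld_1-\ld_{d+1-i}$. In a suitable basis $V_\mu=(\det V)^{\ld_1}\overline{V_\ld}$. Feed $\phi_\ld^+$ to $U$ and $\phi^+_\mu$ to $V$, and exchange the two halves of the second output. Up to a phase, the states are now $U_\ld/\sqrt{d_\ld}$ and $V_\ld^\dagger/\sqrt{d_\ld}$. The swap test rejects them with probability $\frac12(1-|\chi_\ld(W)/d_\ld|^2)$, where $W=UV$. This is zero when $\delta=0$.

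For $\eps\ge1/d$, let $\ld$ be a column of height $h=\lfloor d/2\rfloor$. Then $\chi_\ld(W)/d_\ld$ is the mean of $\prod_{j\in S}\ee^{\ii\theta_j}$ over $h$-subsets $S$. Sample $S$ by choosing a uniform matching $M$ with $h$ edges and then one end of each edge. With $Z=\sum_{e\in M}t_e$ this gives
\[
|\chi_\ld(W)/d_\ld|^2\le\E\prod_{e\in M}(1-t_e)\le\E\frac1{1+Z}.
\]
By~\eqref{pairs}, $\E Z\ge d\delta^2/4$. For $d\ge4$, the probability that two given disjoint edges lie in $M$ is $\frac{(h-1)d(d-1)}{h(d-2)(d-3)}\le3$ times the product of their separate probabilities. Hence $\E Z^2\le\E Z+3(\E Z)^2$ for every $d$, and by Cauchy--Schwarz
\[
\E\frac Z{1+Z}\ge\frac{(\E Z)^2}{\E Z+\E Z^2}\ge\frac{\E Z}{2+3\E Z}\ge\frac{d\delta^2}{8+3d\delta^2}.
\]
So $O(1+1/(d\eps^2))$ repetitions suffice, and they take $O(d+\eps^{-2})$ uses.

For $\eps<1/d$, take the staircase $\ld=(s-1)(d-1,\dots,1,0)$ with $s\ge2$. The Weyl character formula gives, as in~\cite{Xie},
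\[
|\chi_\ld(W)/d_\ld|^2=\prod_{i<j}\frac{\sin^2\frac s2(\theta_i-\theta_j)}{s^2\sin^2\frac12(\theta_i-\theta_j)}.
\]
In the identity $s^2/\sin^2sx=\sum_{l=0}^{s-1}1/\sin^2(x+l\pi/s)$, at least two arguments lie within $\pi/s$ of $\pi\mathbb Z$. Keeping the term $l=0$ and one such term with $l\ne0$ yields
\[
\frac{s^2\sin^2x}{\sin^2sx}\ge1+\frac{s^2}{\pi^2}\sin^2x .
\]
By~\eqref{pairs} the product is therefore at most $(1+s^2d^2\delta^2/4\pi^2)^{-1}$. For $s=\lceil2\pi/(d\eps)\rceil$ and $\delta\ge\eps$ this is at most $1/2$. Four repetitions suffice, each with $(s-1)\binom d2\le\pi d/\eps$ uses.
\end{proof}

For the lower bounds we first symmetrize the tester. Replace $(U,V)$ by $(g_2^\dagger Ug_1,g_1^\dagger Vg_2)$. In circuit equality, replace $U_j$ by $g_{j-1}^\dagger U_jg_j$, with $g_0=\1$, and $V_k$ by $V_kg_k$. Neither substitution changes $\delta$. A parallel tester can perform it with independent Haar-random $g_j$, keeping the purified randomness in its ancilla. Finitely many values of the $g_j$ reproduce the moments involved. We may therefore assume that the reduced input state of $U,V$, respectively of $U_1,\dots,U_k$, commutes with every $\bigotimes_jg_j^{\otimes n}$. We then call the input \emph{invariant} on these gates.

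Suppose that the input is invariant on $U_1,\dots,U_{2m}$, and fix all other gates. The outputs for two choices of these $2m$ gates have inner product
\[
\sum_{\ld^1,\dots,\ld^{2m}\vdash n}q(\ld^1,\dots,\ld^{2m})\prod_j\frac{\chi_{\ld^j}(U_j^\dagger U_j')}{d_{\ld^j}}
\]
for a probability distribution $q$. Put $\Wc=\bigoplus_{\ld,\mu\vdash n}\Hc_\ld\otimes\Hc_\mu$ and
\[
\pi_1(g)=\bigoplus_{\ld,\mu} g_\ld\otimes\1,\qquad\pi(g)=\bigoplus_{\ld,\mu} g_\ld\otimes\overline{g_\mu}.
\]
Let $\omega$ be the density matrix on $\Wc^{\otimes m}$ that is scalar on each block and gives the blocks the weights $q$. Families of vectors with equal inner products differ by an isometry. So when $(U_{2i-1},U_{2i})=(W_iR_i,R_i^\dagger)$ we may take the output to be
\begin{equation}\label{model}
\Big(\bigotimes_{i=1}^m\pi_1(W_i)\pi(R_i)\Big)\omega^{1/2}.
\end{equation}
The next lemma says that random $R_i$ hide most of a small change in the products $W_i$.

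\begin{lem}\label{hide}
Let the input be invariant on $U_1,\dots,U_{2m}$. Let $H$ be traceless and Hermitian with $\tr H^2\le d$. Let $F_i,R_i$ be independent Haar unitaries, and put $H_i=F_i^\dagger HF_i$. Let the unitaries $G_i$, and all other gates, be functions of $F_1,\dots,F_m$. If $\rho_t$ is the average output for $(U_{2i-1},U_{2i})=(G_i\ee^{\ii tH_i}R_i,R_i^\dagger)$, then for $t\ge0$
\[
\tfrac12\|\rho_t-\rho_0\|_1\le t\sqrt{\tfrac43m\,(n+n^2/d^2)}\,.
\]
\end{lem}
\begin{proof}
Let $\mathcal A$ be the $*$-algebra spanned by the $\pi(g)$. Let $J$ and $L$ be the complexified derivatives of $\pi_1$ and $\pi$, so that $L$ takes values in $\mathcal A$. We first approximate $J$ from within $\mathcal A$. With matrix units $e_{ab}$, define Hermitian operators on $\Cb^d\otimes\Wc$ by
\[
A=\sum_{a,b}e_{ab}\otimes J(e_{ab}),\qquad B=d\1+\sum_{a,b}e_{ab}\otimes\big(J(e_{ab})-L(e_{ab})\big).
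\]
Both are positive semidefinite. Indeed, on each block $A$ is a restriction of $d$ times a sum of $n$ maximally entangled projectors. Up to transposition, $B-d\1$ is a restriction of the sum of the swaps of one qudit with $n$ others. The eigenvalues of this Jucys--Murphy element are contents $j-i$ of boxes $(i,j)$ in diagrams with at most $d$ rows~\cite{OV}, so they exceed $-d$.

Split $A-B=K-N$ into positive and negative parts. Since $A-B$ has entries in $\mathcal A$, so does $K$. Put $X=A-K=B-N$. On the block $(\ld,\mu)$ we have
\begin{equation}\label{trace}
\tr X^2=\tr AB-\tr AN-\tr KB\le\tr AB=d_\ld d_\mu\,(nd+n^2/d).
\end{equation}
The last equality holds because $e_{ab}$ acts on $\Hc_\ld$ and on $\Hc_\mu$ with normalized trace $\delta_{ab}n/d$. For Hermitian $Y$ set $K(Y)=\sum Y_{ab}K_{ab}$, which is a Hermitian element of $\mathcal A$, and set $X(Y)=\sum Y_{ab}X_{ab}=J(Y)-K(Y)$.

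Now condition on the $F_i$ and use~\eqref{model}. The factors $\pi_1(G_i)$ do not affect the trace distance, and we drop them. At $t=0$ the average over the $R_i$ commutes with left multiplication by $\pi(g)$ in each tensor factor, and hence with left multiplication by $\mathcal A$. It is therefore unchanged if~\eqref{model} is multiplied on the left by $\bigotimes_i\ee^{\ii tK(H_i)}$. All these operators commute with $\omega$. By convexity and Duhamel's formula, the conditional trace distance is at most
\[
\Big\|\Big(\bigotimes_i\ee^{\ii tJ(H_i)}-\bigotimes_i\ee^{\ii tK(H_i)}\Big)\omega^{1/2}\Big\|_2\le t\,\Big\|\sum_iX(H_i)^{(i)}\omega^{1/2}\Big\|_2,
\]
where the superscript gives the tensor factor. The $H_i$ are independent with mean zero, so the cross terms vanish in the mean square of the last norm. The covariance matrix of the entries of $H_i$ is $\tr H^2/(d^2-1)$ times a projector. By~\eqref{trace}, each diagonal term has mean at most $\frac d{d^2-1}(nd+n^2/d)\le\frac43(n+n^2/d^2)$.
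\end{proof}

We shall use a diagonal $H$ with $h=\lfloor d/2\rfloor$ entries $1$, $h$ entries $-1$, and one entry $0$ if $d$ is odd. The normalized trace of $\ee^{2\ii\eps H}$ is $1-v$, where $v=\frac{4h}d\sin^2\eps\in[\eps^2,1]$. Hence
\begin{equation}\label{Hfar}
\dist(\ee^{2\ii\eps H},\1)\ge\eps .
\end{equation}

\begin{thm}\label{invlow}
Every parallel tester for inverse testing, with any ancilla, needs $\Omega(d+\min\{\eps^{-2},d/\eps\})$ uses.
\end{thm}
\begin{proof}
Apply Lemma~\ref{hide} with $m=1$, $G_1=\1$ and $t=2\eps$. By~\eqref{Hfar} the trace distance must be at least $1/3$. So $n+n^2/d^2\ge1/(48\eps^2)$, which gives $n=\Omega(\min\{\eps^{-2},d/\eps\})$.

It remains to exclude $1\le n\le d/10$. Let $\rho$ be the average output for $(U,V)=(R,R^\dagger)$ with Haar-random $R$, and let $\sigma$ be the average for independent Haar-random $U,V$. For $\ld,\mu\vdash n$ put $\nu_i=\ld_i-\mu_{d+1-i}$. Since $2n\le d$, the irrep $\Hc_\nu$ occurs once in $\Hc_\ld\otimes\overline{\Hc_\mu}$, and every other constituent $\nu'$ has $\sum_i|\nu'_i|<2n$~\cite{Koike}. Thus $\Hc_\nu$ occurs exactly once in $\pi$.

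By Schur orthogonality, the subspace $\operatorname{End}(\Hc_\nu)$ reduces both $\rho$ and $\sigma$. On it they are the scalars $q(\ld,\mu)/(d_\ld d_\mu d_\nu)$ and $q(\ld,\mu)/(d_\ld d_\mu)^2$ respectively. The first is the larger, so
\[
\tfrac12\|\rho-\sigma\|_1\le1-\sum_{\ld,\mu}q(\ld,\mu)\Big(\frac{d_\nu}{d_\ld d_\mu}\Big)^2 .
\]
With $l_{ij}=d+1-i-j$, formula~\eqref{weyl} gives
\[
\frac{d_\nu}{d_\ld d_\mu}=\prod_{i,j\le n}\Big(1-\frac{\ld_i\mu_j}{(l_{ij}+\ld_i)(l_{ij}+\mu_j)}\Big)\ge1-\frac{n^2}{(d-2n)^2}\ge\frac{63}{64}.
\]
The trace distance is thus at most $1/32$. By~\eqref{far}, a valid tester would make it at least $1/3-4/300$.
\end{proof}

We turn to circuit equality. Here we use a superposition of irreps, with weights taken from a space of polynomials on the ball $\{T\in\Cb^{d\times d}:T^\dagger T<\1\}$. Let $\tau$ be the probability measure on the ball proportional to $\det(\1-T^\dagger T)^d\dd T$, and let $L_\ld$ be the span of the matrix entries of the irrep $\ld$. We need two classical facts~\cite{Hua,FK}.

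(a) For partitions $\ld$, the spaces $L_\ld$ are mutually orthogonal in $L^2(\tau)$, and every $f\in L_\ld$ satisfies
\[
\int|f|^2\dd\tau=\prod_{(i,j)\in\ld}\frac{d+j-i}{3d+j-i}\int_{\Ux(d)}|f|^2\dd U .
\]

(b) For $0<r<1$, the map $T\mapsto(T+\sqrt r\1)(\1+\sqrt rT)^{-1}$ sends $\tau$ to the measure $(1-r)^{3d^2}|\det(\1-\sqrt rT)|^{-6d}\dd\tau$.

By (a), the homogeneous polynomials of degree $n$ have the reproducing kernel
\[
K_n(T,Y)=\sum_{\ld\vdash n}d'_\ld\,\chi_\ld(TY^\dagger),
\]
where $d'_\ld$ is the dimension of the irrep $\ld$ of $\Ux(3d)$. Cauchy's identity gives $\sum_nK_n(T,Y)=\det(\1-TY^\dagger)^{-3d}$. Put
\[
D_n=K_n(\1,\1)=\binom{3d^2+n-1}n,\qquad r_n=\frac{D_{n-1}}{D_n},\qquad\psi_{n,U}=\frac{K_n(\cdot,U)}{\sqrt{D_n}} .
\]

\begin{lem}\label{probe}
Let $u>0$ and $b=18/(d^2u(1+u))$. There is an integer $n$ with $1\le n\le6d^2u+1$ such that, for all unitaries $U$ and matrices $E$,
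\[
\int|(E,T)|^2\,|\psi_{n-1,U}(T)|^2\dd\tau\le r_n\big(|(E,U)|^2+b\|E\|^2\big).
\]
\end{lem}
\begin{proof}
Since $\tau$ is unitarily invariant, we may take $U=\1$. The left side is then a conjugation-invariant form
\[
Q_n(E)=\alpha_n|(E,\1)|^2+\beta_n\|E_0\|^2,
\]
where $E_0$ is the traceless part of $E$. The function $(\1,T)\psi_{n-1,\1}(T)$ has inner product $\sqrt{r_n}$ with the unit vector $\psi_{n,\1}$, so $\alpha_n\ge r_n$. It suffices to find an $n$ in the stated range for which $b_n:=(\alpha_n-r_n+\beta_n)/r_n$ is at most $b$.

Let $r=u/(1+u)$ and $p_n=(1-r)^{3d^2}r^nD_n$. This is a probability distribution with mean $3d^2u$, and
\[
\sum_n\sqrt{p_n}\,\psi_{n,\1}(T)=(1-r)^{3d^2/2}\det(\1-\sqrt rT)^{-3d}.
\]
The map in (b) equals $\sqrt r\1+(1-r)\sum_{j\ge1}(-\sqrt r)^{j-1}T^j$. Polynomials of different degrees are orthogonal, so
\[
\sum_{n\ge1}p_{n-1}Q_n(E)=r|(E,\1)|^2+(1-r)^2\sum_{j\ge1}r^{j-1}\int|(E,T^j)|^2\dd\tau .
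\]
The form $E\mapsto\int_{\Ux(d)}|(E,U^j)|^2\dd U$ is conjugation invariant and has trace one. Its value at $\1$ is $\min\{j,d\}/d^2$. It is therefore at most $\frac{4j}{3d^2}\|E\|^2$. For $\ld\vdash j$, the product in (a) is at most $c_j=\prod_{i=0}^{j-1}\frac{2+i}{6+i}$. The $c_j$ are the moments of the density $20x(1-x)^3$ on $[0,1]$, so $\sum_jjc_j=5/3$. Consequently
\begin{equation}\label{mean}
\sum_{n\ge1}p_{n-1}Q_n(E)\le r\big(|(E,\1)|^2+\beta\|E\|^2\big),\qquad\beta=\frac{20}{9d^2u(1+u)} .
\end{equation}

We have $p_{n-1}r_n=rp_{n-1}^2/p_n$. By Cauchy--Schwarz, every set $S$ of positive integers satisfies
\[
\sum_{n\in S}p_{n-1}r_n\ge r\Big(\sum_{n\in S}p_{n-1}\Big)^2 .
\]
Taking all $n$, and applying~\eqref{mean} to $\1$ and to a traceless matrix, we get $\sum_np_{n-1}r_nb_n\le2r\beta$. Taking $S=\{n\le6d^2u+1\}$ and applying Markov's inequality, we get $\sum_{n\in S}p_{n-1}r_n\ge r/4$. Since all $b_n\ge0$, some $n\in S$ has $b_n\le8\beta\le b$.
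\end{proof}

\begin{thm}\label{circup}
Let $\gamma=(1+d^2\eps^2)^{1/k}-1$. Circuit equality has an ancilla-free parallel tester with perfect completeness and $O\big(d^2/(\gamma+\sqrt\gamma)\big)$ uses.
\end{thm}
\begin{proof}
Apply Lemma~\ref{probe} with $u(1+u)=162/\gamma$, so that $bd^2=\gamma/9$. Since $\gamma\le d$, the resulting $n$ satisfies $n+d=O(d^2/(\gamma+\sqrt\gamma))$. Feed each gate the state
\[
\bigoplus_{\ld\vdash n}\sqrt{d_\ld d'_\ld/D_n}\;\phi_\ld^+ .
\]
Measure the projector onto the span of the outputs of all instances with $\delta=0$, and accept on that outcome. Completeness is perfect.

The rejection probability is the squared distance from the output to this span. The outputs for a single gate have the same inner products as the functions $\psi_{n,U}$, up to complex conjugation. So we may compute the distance with the output replaced by
\[
\Psi(X,Y)=\prod_{j=1}^k\psi_{n,U_j}(X_j)\psi_{n,V_j}(Y_j)\in L^2(\tau^{\otimes2k}).
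\]
Let $f$ be a polynomial that is homogeneous of degree $n$ in each of the $2k$ matrix variables and vanishes on all instances with $\delta=0$. By the reproducing property, $f$ is orthogonal to the span. The rejection probability is therefore at least $|\langle\Psi,f\rangle|^2/\langle f,f\rangle$.

Fix an instance with $\delta\ge\eps$, and let $W,W'$ be its two products. The antisymmetric tensor $\eta=(W\otimes W'-W'\otimes W)/(\sqrt2\delta)$ has norm one. Choose
\[
f=f_0\prod_{j=1}^k\psi_{n-1,U_j}(X_j)\psi_{n-1,V_j}(Y_j),\qquad f_0=\big(\eta,\;X_1\cdots X_k\otimes Y_1\cdots Y_k\big).
\]
This vanishes whenever the two products are proportional, and $|\langle\Psi,f\rangle|^2=r_n^{2k}\delta^2/2$.

Let $\xi$ have independent centred complex Gaussian entries of variance $bd$. Then $\E|(E,U+\xi)|^2=|(E,U)|^2+b\|E\|^2$. The polynomial $f_0$ is multilinear, and inequalities between positive forms are preserved by tensor products. So Lemma~\ref{probe} gives, with independent copies of $\xi$,
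\[
\langle f,f\rangle\le r_n^{2k}\,\E|f_0(U_1+\xi_1,\dots,V_k+\xi_{2k})|^2 .
\]
Expand $\prod_j(U_j+\xi_j)=W+\zeta$. The terms of the expansion are uncorrelated, and a term with $s\ge1$ Gaussian factors contributes $b(bd^2)^{s-1}\|E\|^2$ to $\E|(E,\zeta)|^2$. Thus $\zeta$ is centred and $\E|(E,\zeta)|^2=\kappa\|E\|^2$, where by convexity
\[
\kappa=\frac{(1+\gamma/9)^k-1}{d^2}\le\frac{\eps^2}9 .
\]
The same holds independently for the second circuit. Hence
\[
\E|f_0|^2\le\delta^2/2+2\kappa+\kappa^2\le\delta^2/2+\eps^2/4,
\]
and the rejection probability is at least $2/3$.
\end{proof}

\begin{thm}\label{circlow}
Every parallel tester for circuit equality, with any ancilla, needs
\[
\Omega\Big(d^{2-2/k}+\min\{k/\eps^2,\ \sqrt k\,d/\eps\}\Big)
\]
uses. The implied constant is absolute.
\end{thm}
\begin{proof}
The first term is proved in the appendix. For the second, apply Lemma~\ref{hide} with $m=\lfloor k/2\rfloor$, $F_0=\1$ and $G_i=F_{i-1}^\dagger F_i$. Let $V_1=F_m$, and let all remaining gates be $\1$. The two products are then $\ee^{\ii mtH}F_m$ and $F_m$. They are equal at $t=0$, and by~\eqref{Hfar} they are $\eps$-far at $t=2\eps/m$. The trace distance must be at least $1/3$, so $n+n^2/d^2\ge m/(48\eps^2)$.
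\end{proof}

\begin{coro}
With or without ancilla, parallel circuit equality takes $\Theta(\sqrt k\,d/\eps)$ uses when $\eps\le1/d$. It takes $\Theta(d^{2-2/k})$ uses when $2\le k\le2\log_2d$ and $\eps\le1/2$ is fixed. The constants are absolute in the first case and depend only on $\eps$ in the second.
\end{coro}
\begin{proof}
In the first case $\gamma\ge\frac1k\ln(1+d^2\eps^2)\ge d^2\eps^2/(2k)$. In the second, concavity gives $\gamma\ge\eps^2(d^{2/k}-1)\ge\eps^2d^{2/k}/2$. Now apply Theorems~\ref{circup} and~\ref{circlow}.
\end{proof}

In the first range the cost depends on the length of the circuits only through the factor $\sqrt k$. In the second the length determines the exponent of $d$. At fixed precision, circuits of two, three and four gates cost $\Theta(d)$, $\Theta(d^{4/3})$ and $\Theta(d^{3/2})$ uses, whereas a tester that composes the gates needs only $O(1)$.

We have not determined the complexity of circuit equality for $1/d\ll\eps\ll1$, nor its exact dependence on both $d$ and $k$ for fixed $\eps$ and $k\gg\log d$. We expect Theorem~\ref{circup} to be tight there as well. Another open case is the comparison of a long circuit with a known target, to which the bound $\Omega(d^{2-2/k})$ does not apply.

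\appendix
\section{Lower bound on query complexity}

This appendix proves the first term of Theorem~\ref{circlow}. We bound a quantum $\chi^2$-divergence~\cite{Temme} by a sum over characters, in the manner of the upper bound lemma of Diaconis and Shahshahani~\cite{DS}. The sum is small because a diagram with $n$ boxes has only $O(\sqrt n)$ distinct row lengths. Set
\[
y=10^{-8}d^{1-1/k},\qquad z=\frac d{2500},\qquad B_x(a)=\prod_{i=1}^a\Big(1+\frac{x-1}i\Big)=\binom{x+a-1}a .
\]
Suppose that a tester has $1\le n\le(y/100)^2$ uses. In particular $100\le y\le d/4$. Let $\sigma$ be its average output for independent Haar-random gates. Let $\rho$ be the average conditioned on $w=\1$, where $w=U_1\cdots U_kV_k^{-1}\cdots V_1^{-1}$. We shall prove
\begin{equation}\label{goal}
\|\rho-\sigma\|_1^2\le10^{-3}.
\end{equation}
By~\eqref{far}, the tester then cannot be both complete and sound. So every valid tester has $n>10^{-20}d^{2-2/k}$.

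Below, integrals and norms of functions refer to Haar measure. We write $\Pi_\ld$ for the projector of $L^2(\Ux(d))$ onto $L_\ld$. We do not assume an invariant input.

\medskip\noindent\emph{The character sum.}
Write the output as $R(\mathbf U)\psi$, where $R$ is a unitary representation of $\Ux(d)^{2k}$. The state $\sigma$ commutes with $R$, and we take its inverse on its support. The function
\[
\varphi(g_1,\dots,g_k,g_1',\dots,g'_k)=\langle\psi|\sigma^{-1/2}R(\mathbf g)|\psi\rangle
\]
is positive definite and has norm one. It is a homogeneous polynomial of degree $n$ in each variable.

The average output conditioned on $w=W$ is a polynomial of degree $n$ in $W$ and degree $n$ in $\overline W$. Fourier inversion at $W=\1$ gives
\[
\rho-\sigma=\sum_{\nu\ne0}d_\nu\int\chi_\nu(w(\mathbf U))\,R(\mathbf U)|\psi\rangle\langle\psi|R(\mathbf U)^\dagger\dd\mathbf U,
\]
where the sum is over $\nu$ with $\sum\nu_i=0$ and $\sum|\nu_i|\le2n$. The word $w(\mathbf{Ug})$ is obtained from $w(\mathbf U)$ by inserting
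\[
(h_1,\dots,h_{2k-1})=\big(g_1,\dots,g_{k-1},\;g_k(g_k')^{-1},\;(g_{k-1}')^{-1},\dots,(g_1')^{-1}\big)
\]
between consecutive letters. Schur orthogonality in each of the $2k$ letters yields
\[
\int\overline{\chi_{\nu'}(w(\mathbf U))}\,\chi_\nu(w(\mathbf{Ug}))\dd\mathbf U=\delta_{\nu\nu'}\,d_\nu^{1-2k}\prod_i\chi_\nu(h_i).
\]
Together with H\"older's inequality, this gives
\begin{equation}\label{chi}
\|\rho-\sigma\|_1^2\le\|\sigma^{-1/4}(\rho-\sigma)\sigma^{-1/4}\|_2^2=\sum_{\nu\ne0}d_\nu^{3-2k}\int|\varphi|^2\prod_{i=1}^{2k-1}\chi_\nu(h_i)\dd\mathbf g .
\end{equation}

Each $\chi_\nu(h_i)$ is a positive definite function of $\mathbf g$. For $i=k$ this holds because it is a positive multiple of a diagonal matrix element of $(g_k)_\nu\otimes\overline{(g'_k)_\nu}$. Products and conjugates of positive definite functions are positive definite, and so have nonnegative integrals. Hence integrals such as the one in~\eqref{chi} can only grow when a character is replaced by that of a larger representation. We call this \emph{domination}.

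Subtract from $\nu$ its median entry $c=\nu_{\lceil d/2\rceil}$. Let the partitions $\alpha$ and $\beta$ be the positive and negative parts of the result. Each has at most $d/2$ rows, and $|\alpha|+|\beta|\le2n$ because a median minimizes the $\ell_1$ distance. The pair $(\alpha,\beta)$ determines $\nu$, since $\sum\nu_i=0$. The character $\chi_\nu$ is contained in $\det^c\chi_\alpha\overline{\chi_\beta}$. By domination and Cauchy--Schwarz, the integral in~\eqref{chi} is at most $T(\alpha)T(\beta)$, where
\[
T(\alpha)=\Big\|\varphi\prod_{i=1}^{2k-1}\chi_\alpha(h_i)\Big\| .
\]

\medskip\noindent\emph{Strips.}
Dismantle a partition by repeatedly removing the longer of its first row and its first column, choosing the row in a tie. Call the removed pieces \emph{strips}. Their lengths are nonincreasing. We write $\prod_{a\in\alpha}$ for a product over the strip lengths of $\alpha$, with multiplicity.

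When a strip of length $a$ is removed, the current diagram has at most $a^2$ boxes. So if the boxes are numbered in reverse order of removal, box $i$ lies in a strip of length at least $\sqrt i$. Using $a!\ge(a/\ee)^a$, we obtain
\begin{equation}\label{fact}
\prod_{a\in\alpha}a!\ge\ee^{-m}\sqrt{m!}\qquad(m=|\alpha|).
\end{equation}

\begin{lem}\label{dim}
For $\nu,\alpha,\beta$ as above, $d_\nu\ge D(\alpha)D(\beta)$, where $D(\alpha)=\prod_{a\in\alpha}B_z(a)$.
\end{lem}
\begin{proof}
Start from $\nu$ minus its median, and remove the strips of $\alpha$ and $\beta$ together, in order of nonincreasing length. Removing a row deletes an entry of the vector. Removing a column moves some entries one step towards zero. The $j$th last row removed from a partition has length at least $j$. So at most $\sqrt{2|\alpha|}+\sqrt{2|\beta|}\le d/4$ entries are deleted, and the current length $d'$ of the vector is always at least $3d/4$.

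We show that removing a strip of length $a$ divides the dimension~\eqref{weyl} by at least $B_z(a)$. By duality we may assume that the strip belongs to the positive part. That part currently has $l\le\min\{a,d/2\}$ rows. For a row, the ratio of dimensions is at least
\[
\prod_{j=l}^{d'-1}\Big(1+\frac aj\Big)=\prod_{i=1}^a\Big(1+\frac{d'-l}{l+i-1}\Big).
\]
For a column we have $a=l$, and all entries of the vector lie in $[-a,a]$. The ratio is at least
\[
\prod_{i\le a<j\le d'}\Big(1+\frac1{2a+j-i-1}\Big)=\prod_{i=1}^a\Big(1+\frac{d'-l}{2l+i-1}\Big).
\]
In both cases the $i$th factor on the right is at least $1+d/(4(2l+i))$. For $i>d$ this exceeds $1+z/i$. For $i\le s:=\min\{a,d\}$ it is at least $1+d/(12s)$. On the other hand, the AM--GM inequality gives
\[
\prod_{i\le s}\Big(1+\frac zi\Big)\le\prod_{i\le s}\big(1+\sqrt{z/i}\big)^2\le\big(1+2\sqrt{z/s}\big)^{2s}\le\Big(1+\frac d{12s}\Big)^s .\qedhere
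\]
\end{proof}

\begin{lem}\label{generic}
If $|\alpha|\le2n$, then $T(\alpha)\le\prod_{a\in\alpha}B_y(a)^{2k-1}$.
\end{lem}
\begin{proof}
Suppose that $\Hc_\mu$ occurs exactly once in $\Hc_\ld\otimes\Hc_\kappa$, with isometric embedding $S$. A function $f(g)=\tr(Cg_\ld)$ has $\|f\|^2=\|C\|_2^2/d_\ld$. The function $\Pi_\mu(\chi_\kappa f)$ corresponds in the same way to the matrix $S^\dagger(C\otimes\1)S$. By Schur's lemma,
\[
\|S^\dagger(C\otimes\1)S\|_2^2\le\tr\big[(C^\dagger C\otimes\1)SS^\dagger\big]=\frac{d_\mu}{d_\ld}\|C\|_2^2 .
\]
Hence
\begin{equation}\label{block}
\|\Pi_\mu(\chi_\kappa f)\|\le\|f\|\qquad(f\in L_\ld).
\end{equation}
The same holds for translates of $\chi_\kappa$, because the spaces $L_\ld$ are translation invariant.

Let $\kappa$ be a row or a column of length $a$. By Pieri's rule, $\mu$ occurs at most once, and only if $\mu/\ld$ is a horizontal or a vertical strip respectively. If $|\mu|\le3n$, each of the two partitions has at most $\sqrt{6n}+1\le y$ groups of equal entries. Given either partition, the other is determined by the number of boxes gained or lost in each group. So multiplication by $\chi_\kappa$ is a block matrix with at most $B_y(a)$ nonzero blocks in each row and column. By~\eqref{block} and Schur's test, its norm is at most $B_y(a)$ as long as degrees do not exceed $3n$.

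Pieri's rule also shows that $\chi_\alpha$ is contained in the product of the characters of its strips. Use domination, and apply the preceding bound one strip at a time. For $i>k$, replace $h_i$ by its inverse, which does not change absolute values. For $i=k$, fix $g_k'$ and work in the variable $g_k$.
\end{proof}

Lemma~\ref{generic} gains only once from the two variables in $h_k$. To obtain the exponent $2-2/k$ we need to gain from both when $\alpha$ is small.

\begin{lem}\label{refined}
If $1\le m=|\alpha|\le\min\{2n,y\}$, then
\[
T(\alpha)\le\big(13(1+n/d)\sqrt m\big)^m\prod_{a\in\alpha}B_y(a)^{2k-2}.
\]
\end{lem}
\begin{proof}
Treat the factors with $i\ne k$ as before, and dominate $\chi_\alpha(h_k)$ by $(\tr h_k)^m$. It suffices to show that each of these $m$ multiplications by $\tr h_k$ has norm at most $13(1+n/d)\sqrt m$. Throughout the process, the labels in the variable $g_k$ are partitions of size at most $3n$. The labels in $g_k'$ have positive part of size at most $n$ and negative part of size at most $m\le d/4$. All norms below are taken on these labels.

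Let $M_{ab}$ be multiplication by the matrix entry $g_{ab}$ on $L^2(\Ux(d))$. It maps $L_\ld$ into $\bigoplus_jL_{\ld+e_j}$. Write $M_{ab}=P_{ab}+N_{ab}$, where $P_{ab}$ collects the transitions with $j\le d/2$. Multiplication by $\tr h_k$ is
\begin{equation}\label{three}
\sum_{a,b}M_{ab}\otimes M_{ab}^\dagger=\sum_{a,b}M_{ab}\otimes N_{ab}^\dagger+\sum_{a,b}N_{ab}\otimes P_{ab}^\dagger+\sum_{a,b}P_{ab}\otimes P_{ab}^\dagger .
\end{equation}

In the first sum, fix $g_k$. By~\eqref{block}, the resulting operator in $g_k'$ has blocks of norm at most one. The number of nonzero blocks in a row or column is at most the number of distinct entries of the label in positions $j>d/2$. So the first sum has norm at most $2n/d+1+\sqrt{2m}$.

The same argument with $g_k'$ fixed bounds $\sum N_{ab}\otimes M_{ab}^\dagger$ by $6n/d+1$. Let $\Lambda$ act on $L_\ld$ as the scalar $\sum_{j>d/2}\ld_j$. Then $P_{ab}^\dagger$ is the average of $\ee^{\ii\theta\Lambda}M_{ab}^\dagger\ee^{-\ii\theta\Lambda}$ over $\theta$. So the second sum also has norm at most $6n/d+1$.

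For the third sum, Cauchy--Schwarz gives
\[
\Big|\Big\langle f',\sum_{a,b}(P_{ab}\otimes P_{ab}^\dagger)f\Big\rangle\Big|^2\le\sum_{a,b}\|(P_{ab}^\dagger\otimes\1)f'\|^2\;\sum_{a,b}\|(\1\otimes P_{ab}^\dagger)f\|^2 .
\]
The operator $\sum P_{ab}P_{ab}^\dagger$ commutes with left and right translations, so it acts on $L_\ld$ as a scalar $x(\ld)$. The projector $\Pi_\ld$ is convolution with $d_\ld\chi_\ld$, so $\sum_{a,b}\|\Pi_\mu M_{ab}^\dagger\Pi_\ld\|_2^2=d_\ld d_\mu$ for $\mu=\ld-e_j$. Dividing by $\dim L_\ld=d_\ld^2$ gives
\[
x(\ld)=\sum_{j\le d/2}\frac{d_{\ld-e_j}}{d_\ld},
\]
where only nonincreasing vectors $\ld-e_j$ are counted. For our labels this forces $\ld_j\ge1$.

If $\ld$ is a partition, the hook-content formula gives
\[
\frac{d_{\ld-e_j}}{d_\ld}=\frac{|\ld|}{d+\ld_j-j}\cdot\frac{\dim\Kc_{\ld-e_j}}{\dim\Kc_\ld},
\]
and the branching rule yields $x(\ld)\le2|\ld|/d$. Now suppose that $\ld$ has negative entries, in the positions after $l\ge3d/4$. By~\eqref{weyl},
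\[
\frac{d_{\ld-e_j}}{d_\ld}=\prod_{i\ne j}\Big(1-\frac1{\ld_j-\ld_i+i-j}\Big).
\]
The factors with $i>l$ have product at most one. If the negative entries are replaced by zero, that product becomes $(\ld_j+l-j)/(\ld_j+d-j)\ge1/2$, and the other factors do not change. Thus $x\le4n/d$ in the variable $g_k'$, while $x\le6n/d$ in the variable $g_k$. The third sum has norm at most $5n/d$.

In total,~\eqref{three} has norm at most $13n/d+2+\sqrt{2m}\le13(1+n/d)\sqrt m$.
\end{proof}

\medskip\noindent\emph{Summation.}
By~\eqref{chi} and Lemma~\ref{dim},
\begin{equation}\label{sum}
\|\rho-\sigma\|_1^2\le(1+\Sigma)^2-1,\qquad\Sigma=\sum_{1\le|\alpha|\le2n}\frac{T(\alpha)}{D(\alpha)^{2k-3}} .
\end{equation}
For $a\le y$ we have
\begin{equation}\label{short}
B_y(a)\le\frac{(2y)^a}{a!},\qquad\frac{B_y(a)}{B_z(a)}\le\Big(\frac{2y}z\Big)^a\le d^{-a/k}.
\end{equation}

First let $m=|\alpha|\le y$. Note that $1+n/d\le2d^{1-2/k}$. By Lemma~\ref{refined}, \eqref{fact}, \eqref{short} and $m!\ge(m/\ee)^m$, the term of $\alpha$ in $\Sigma$ is at most
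\[
\Big(26\,\ee^{3/2}(1+n/d)\,y\,d^{-2+3/k}\Big)^m\le(3\cdot10^{-6})^m .
\]
There are at most $2^m$ partitions of $m$, so these terms add up to less than $10^{-5}$.

Now let $|\alpha|>y$. By Lemma~\ref{generic}, the term of $\alpha$ is at most $\prod_{a\in\alpha}v(a)$, where
\[
v(a)=\frac{B_y(a)^{2k-1}}{B_z(a)^{2k-3}} .
\]
Call a strip \emph{long} if its length exceeds $y$. For the other strips,~\eqref{short} gives $v(a)\le Q^a/(a!)^2$ with $Q=4y^2d^{-2+3/k}\le y/100$. These strips form the partition that remains after the long ones are removed. If it has $l$ boxes, then by~\eqref{fact} they contribute at most $(\ee^2Q)^l/l!$.

For a long strip we claim that $B_z(a)\ge B_y(a)^5$. We have $z/y\ge6^5$. With $s=\lfloor y\rfloor$, the first $s$ factors satisfy $B_y(s)\le6^s$ and $B_z(s)\ge(z/y)^s$. Each later factor of $B_y(a)$ is $1+x$ with $0\le x\le1$, and $(1+x)^5\le1+31x$ is at most the corresponding factor of $B_z(a)$. This proves the claim, and so
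\[
v(a)\le B_y(a)^3/B_z(a)\le B_y(a)^{-2}.
\]
Moreover $B_y(a)\ge2^{y-2}$ and $B_y(a)\ge\binom{a+2}2$. Since $y\ge100$, it follows that $2\sum_{a>y}v(a)\le2^{-y}$.

The partition $\alpha$ is determined by its list of long strips, each marked as a row or a column, together with the remaining partition. Either the list is nonempty or $l>y$. So the terms with $|\alpha|>y$ add up to at most
\[
\sum_{l>y}\frac{(2\ee^2Q)^l}{l!}+\ee^{2\ee^2Q}\sum_{j\ge1}2^{-jy}\le3\cdot2^{-y}\ee^{4\ee^2Q}<10^{-5}.
\]
Hence $\Sigma<2\cdot10^{-5}$, and~\eqref{sum} gives~\eqref{goal}. This completes the proof of Theorem~\ref{circlow}.

\end{document}
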